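\documentclass[12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\uD}{\underline{D}}
\newcommand{\uP}{\underline{P}}
\newcommand{\oP}{\overline{P}}
\newcommand{\ov}{\overline{v}}

\title{Competitive pricing below the reservation quality, with many firms and types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Firms privately know their quality and cost, better quality is cheaper to produce, and consumers pay to learn prices. \cite{H18} obtains near-competitive prices in such a market with two firms, two types and a small learning cost. This paper allows any finite number of firms and types and any positive learning cost. Equilibria are refined by the Intuitive Criterion if there are two types and by D1 if there are more. Call a type contested if the chance of finding better quality is by itself worth another search. If the worst type is contested, then on a fine price grid it charges one unit above its cost in every refined equilibrium, and all other types charge less. With two types, the condition is also necessary, provided the good type's monopoly profit increases between the two costs. In symmetric refined equilibria with single-peaked monopoly profits, the price distribution of every contested type converges to an explicit limit as the grid becomes fine. This limit is exactly the one that arises when consumers see all prices for free.

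Keywords: Price signalling, Diamond paradox, sequential search, Bertrand competition.

JEL classification: D82, D83, C72, D43.
\end{abstract}

A consumer who expects every seller to make the same offer has no reason to pay for a second quote. This is why a small learning cost produces monopoly prices in \cite{D71}. A quote may, however, also tell the consumer that the seller is of poor quality, and then a second quote is worth having. \cite{H18} builds on this in a duopoly where each firm is good or bad and the good type has the lower cost. His main theorem says that if the learning cost is small, then the Intuitive Criterion leaves one outcome. The good type charges the bad type's cost, and the bad type charges one monetary unit more.

That theorem leaves open how far the mechanism reaches. Its only source of competition is a contest between two bad types, neither of which earns a rent. With more quality levels, intermediate types do earn rents, and each must deter imitation by the type below it. Neighbouring qualities may also be too close for their difference to pay for a search.

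The market studied here has $n\geq2$ firms, each of which draws one of $K\geq2$ types. Consumers see one price for free and then search sequentially with recall. A type is \emph{contested} if every consumer who could profitably be served by it would be willing to search again even if all firms charged the same price. In other words, its quality is at or below the consumer's reservation quality. This condition involves only primitives. Refined equilibria (Intuitive Criterion for $K=2$, D1 for $K\geq3$) are shown to exist, and there are two main results about them.

The first, Theorem~\ref{thm:all}, covers all refined equilibria, including asymmetric and mixed ones. If the worst type is contested and the price grid is fine, then the worst type charges one unit above its cost and every other type charges less. For two types, under Heinsalu's assumption on the good type's monopoly profit, this gives his outcome for every $n$. The bound on the learning cost is then exact: beyond it, the bad type's mark-up stays away from zero in every refined equilibrium (Proposition~\ref{prop:sharp}).

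The second, Theorem~\ref{thm:sym}, covers symmetric refined equilibria when monopoly profits are single-peaked. As the grid becomes fine, the price distribution of each contested type converges to a limit given by an explicit recursion. The limit does not depend on the learning cost and equals that of the Bertrand game in which consumers see all prices. This is an equality at a fixed positive learning cost. If that cost is small, then only the best type is uncontested. If also its monopoly profit increases over the relevant prices, then one equation determines its price, so the whole limit outcome is unique (Proposition~\ref{prop:best}).

The reason for the equality is that signalling makes price and quality rank the firms in the same order. A consumer at a contested type searches for quality, and while doing so finds a lower price if there is one. A contested type therefore sells only when it is the cheapest firm in the market, as in Bertrand competition. Its incentives depend only on the types worse than itself, so the prices can be found from the worst type upward, whatever the uncontested types do.

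\subsubsection*{Literature}
The closest work is \cite{H18}. Its published version, \cite{H21}, also has good and bad firms pricing near the competitive level, with quality revealed by cheap talk. The model below and the idea that separation triggers search and undercutting come from the 2018 paper. Lemmas~\ref{lem:mono}(b), \ref{lem:pos} and~\ref{lem:low} extend its first three lemmas. Its robustness section predicts informally that extra firms leave the two-type outcome unchanged, that a large learning cost creates captive consumers, and that the worst of many types prices just above cost while intermediate types may mix. The present results prove versions of these predictions. That section also predicts that the best of many types charges the cost of the second best. With three or more types, this fails in the equilibria of Proposition~\ref{prop:best}.

Other ways around the Diamond paradox use consumers who search for free \citep{S89}, several quotes per search \citep{BJ83} or taste shocks \citep{W86}. Cost differences alone produce price dispersion but no search in \cite{R79}. \cite{CIL26} combine signalling with sequential search among many types, but there the signal is a publicly observed inspection subsidy.

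Without search costs, price competition under private costs is studied by \cite{Ha88} and \cite{S95}. \cite{JR10} add private quality, which is signalled by a high price, and apply D1. \cite{H19} includes the two-firm, two-type case of the Bertrand benchmark used here. That D1 forces separation under single crossing is familiar from \cite{CS90}, and the recursion below is a competitive analogue of the least-cost separation of \cite{Ri79}. Consumer behaviour follows \cite{W79}, in the discrete-choice form of \cite{KWW16}, \cite{A17} and \cite{CDK18}.

Section~\ref{sec:model} describes the market. Section~\ref{sec:eq} establishes existence and derives the prices. Section~\ref{sec:rob} varies the learning cost and the numbers of firms and types.

\section{Price competition with sequential learning of prices}
\label{sec:model}

Each of $n\geq2$ firms independently draws a private type $k\in\{1,\dots,K\}$ with probability $\lambda_k>0$, where $K\geq2$. Type $1$ is the best. Marginal costs satisfy $0\leq c_1<\dots<c_K$. Write $\Delta_k:=c_{k+1}-c_k$ and $\Lambda_k:=\lambda_k+\dots+\lambda_K$, with $\Lambda_{K+1}:=0$.

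There is a unit mass of consumers with unit demand. Their types $v$ have an atomless distribution $F$ with support $[0,\ov]$. Consumer $v$ values the product of type $k$ at $h_k(v)$. Each $h_k$ is continuous and strictly increasing, $h_1(v)>\dots>h_K(v)$ for $v>0$, and
\[
h_1(0)\leq c_2,\qquad h_2(0)<c_2,\qquad h_K(\ov)>c_K .
\]
Thus the lowest valuations are not served at prices above $c_2$, and even the worst type has gains from trade. All players are risk-neutral. The full-information monopoly demand and profit of type $k$ are the continuous functions
\[
Q_k(P):=\Pr(h_k(v)\geq P),\qquad R_k(P):=(P-c_k)Q_k(P).
\]

Prices lie on a grid $S_P=\{0,m,\dots,Nm\}$ that contains $c_K$, with $Nm\geq h_1(\ov)$. The learning cost is $s>0$. Throughout, $m<\min\{s,\Delta_1,\dots,\Delta_{K-1},h_K(\ov)-c_K\}$. The phrase ``for small $m$'' means for all $m$ below a positive bound that depends on the other primitives but not on the equilibrium. Play proceeds in three stages.
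\begin{enumerate}
\item Types are drawn, and each consumer is assigned to an initial firm uniformly at random.
\item The firms choose prices simultaneously.
\item Each consumer sees the price of his initial firm. He may then visit other firms one by one, in any order, paying $s$ for each price. At any point he may buy from a visited firm, or leave and get $0$.
\end{enumerate}
The \emph{Bertrand game} is the same, except that each consumer sees all prices at once for free.

For a belief $\mu$ over types, let $h_\mu:=\sum_k\mu_kh_k$. Certainty of type $k$ is denoted $\delta_k$. The \emph{offer} of a firm with price $P$ and belief $\mu$ to consumer $v$ is $h_\mu(v)-P$. A type \emph{uses} a price if it chooses that price with positive probability. The \emph{best user} of an on-path price is the best type of that firm that uses it.

\begin{defi}
An equilibrium consists of mixed pricing strategies, consumer strategies and beliefs $\mu_i(P)$ about each firm $i$ such that:
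\begin{enumerate}[(a)]
\item consumers act optimally after every history, expecting unvisited firms to follow their strategies;
\item a buyer whose initial firm makes one of the best offers he has seen buys from that firm;
\item type $k$ of firm $i$ uses only prices that exceed $c_k$ and maximise $(P-c_k)D_i(P)$, where $D_i(P)$ is expected demand;
\item $\mu_i(P)$ follows Bayes' rule at on-path prices.
\end{enumerate}
It is \emph{symmetric} if the firms share a strategy and a belief function, and consumers visit firms in uniformly random order and condition only on $v$ and the sequence of prices seen.
\end{defi}

The tie-breaking in (b) and the exclusion of the weakly dominated prices $P\leq c_k$ follow \cite{H18}. All other ties may be broken arbitrarily. The equilibrium profit of type $k$ of firm $i$ is $\pi_{ik}$.

Fix an equilibrium. Let $\DD_i(P,\mu)$ be the set of expected demands that firm $i$ can obtain if consumers follow their strategies until they see its price, and from then on respond optimally to price $P$ and belief $\mu$. Let $\uD_i^k(P):=\inf\DD_i(P,\delta_k)$. The refinements are those of \cite{CK87} and \cite{BS87}. Since profit depends on the consumers' response only through demand, D1 is stated in terms of demand levels.

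\begin{defi}
For $K=2$, an equilibrium is \emph{refined} if it satisfies the Intuitive Criterion: there are no $i$ and $P$ such that $(P-c_1)\uD_i^1(P)>\pi_{i1}$ and $(P-c_2)z<\pi_{i2}$ for all $z\in\bigcup_\mu\DD_i(P,\mu)$.\footnote{An on-path price never meets both conditions. The second would imply belief $\delta_1$, and the first would then contradict optimality for type $1$.}

For $K\geq3$, it is \emph{refined} if it satisfies D1: at an off-path price $P$, the belief $\mu_i(P)$ excludes type $l$ whenever, for some $k$, the set $\{z\in[0,1]:(P-c_k)z>\pi_{ik}\}$ is nonempty and contains $\{z\in[0,1]:(P-c_l)z\geq\pi_{il}\}$.
\end{defi}

\begin{defi}
Type $k$ is \emph{contested} if
\[
G_k(v):=\sum_{l<k}\lambda_l\,[h_l(v)-h_k(v)]\geq s\qquad\text{for all $v$ with }h_k(v)\geq c_k .
\]
\end{defi}

Here $G_k(v)$ is the expected quality gain from one more search. Every type worse than a contested type is contested. Type $1$ is never contested, and all other types are when $s$ is small enough.

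The model of \cite{H18} is the case $n=K=2$, $c_1=0$, $h_2(v)=v$, $h_1=h$ with $h'>1$. There, type $2$ is contested iff $s\leq\lambda_1[h(c_2)-c_2]$. This is what his bound on the learning cost amounts to when it is required on all fine grids.

\section{Equilibrium}
\label{sec:eq}

With many types, the firms generally mix, so existence is proved by a fixed-point argument (Appendix~\ref{app:exist}).

\begin{prop}
\label{prop:exist}
A symmetric refined equilibrium exists, both in the search game and in the Bertrand game.
\end{prop}

The remaining proofs are in Appendix~\ref{app:proofs}. The first lemma says that better offers attract more demand and that better types charge less.

\begin{lemma}
\label{lem:mono}
In any equilibrium:
\begin{enumerate}[(a)]
\item If $h_{\mu'}(v)-P'>h_\mu(v)-P$ for all $v>0$, then $\inf\DD_i(P',\mu')\geq\sup\DD_i(P,\mu)$. The same comparison holds for the purchase probability of each consumer $v>0$.
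\item If $\pi_{iK}>0$, and types $k<l$ of firm $i$ use $P$ and $P'$ respectively, then $P\leq P'$.
\end{enumerate}
\end{lemma}

The two refinements have a common consequence. Suppose that being recognised would bring type $k$ a demand of at least $d$. Then either it can be recognised at that price, or it can cut the price until the next type no longer wants to follow. In the second case it keeps roughly the next type's profit plus its own cost advantage on $d$ units.

\begin{lemma}
\label{lem:signal}
In a refined equilibrium, if $\pi_{iK}>0$, $k<K$, $P\in S_P$ and $0\leq d\leq\uD_i^k(P)$, then
\begin{equation}
\label{signal}
\pi_{ik}\geq\min\{(P-c_k)d,\ \pi_{i,k+1}+(\Delta_k-m)d\}.
\end{equation}
\end{lemma}

Leaving a pool raises the demand of its best member by a proportion that does not shrink with $m$. By~\eqref{signal}, a fine grid therefore leaves almost no room for pooling. This holds for every learning cost.

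\begin{lemma}
\label{lem:sep}
Fix $\beta\in(0,1)$. For small $m$, in any refined equilibrium, if $\pi_{iK}>0$, then the belief at each on-path price of firm $i$ puts probability above $1-\beta$ on its best user.
\end{lemma}

The next lemma removes the proviso on profit and shows that the worst type reveals itself with positive probability.

\begin{lemma}
\label{lem:pos}
For small $m$, in any refined equilibrium and for every firm $i$, $\pi_{iK}>0$ and the highest on-path price of $i$ is used by type $K$ alone.
\end{lemma}

The highest price in the market thus comes with the worst quality. If the worst type is contested, then consumers search past that price, and undercutting it is profitable until it reaches $c_K+m$.

\begin{thm}
\label{thm:all}
Let type $K$ be contested. For small $m$, in every refined equilibrium and for every firm:
\begin{enumerate}[(a)]
\item Type $K$ charges $c_K+m$ with probability one, and all other types charge at most $c_K$.
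\item If $K=2$ and $R_1$ strictly increases on $[c_1,c_2]$, then type $1$ charges $c_2$ with probability one.
\end{enumerate}
\end{thm}

For $n=K=2$, this is the conclusion of Theorem~4 of \cite{H18}, although the bound on $m$ is not the same as his.

The prices of the other contested types are derived next. For the rest of this section the equilibrium is symmetric, and firm subscripts are dropped. Let $H(P)$ be the probability that a firm charges at least $P$. The following lemma shows that a contested type faces approximately the Bertrand demand.

\begin{lemma}
\label{lem:demand}
There is a constant $C$ such that, for small $m$, the following holds in any symmetric refined equilibrium. If the best user of $P$ is a contested type $k<K$, then:
\begin{enumerate}[(a)]
\item $\uD^k(P'-m)\geq H(P')^{n-1}Q_k(P')$ for all grid prices $P'\geq P$;
\item a firm charges $P$ with probability at most $2Cm$, and
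\[
(1-Cm)H(P)^{n-1}Q_k(P)\leq D(P)\leq H(P)^{n-1}Q_k(P).
\]
\end{enumerate}
\end{lemma}

By Lemmas~\ref{lem:mono}(b) and~\ref{lem:pos}, a firm's type and price can be generated by one uniformly distributed \emph{rank} $x\in(0,1)$. The type is $k$ if $x\in I_k:=(\Lambda_{k+1},\Lambda_k)$, and the price is a nonincreasing function $p_m(x)$. To describe the limit of $p_m$, set $\pi_K^*:=0$ and $p^*(x):=c_K$ on $I_K$. For $k=K-1,\dots,1$, define
\begin{align}
\phi_k(P)&:=\min\left\{\Lambda_{k+1}^{n-1}R_k(P),\ \pi_{k+1}^*+\Delta_k\Lambda_{k+1}^{n-1}Q_k(P)\right\},\notag\\
\pi_k^*&:=\max_{P\in[c_k,c_K]}\phi_k(P),\label{pistar}\\
p^*(x)&:=\min\left\{P\geq c_k:\ x^{n-1}R_k(P)=\pi_k^*\right\}\quad\text{for }x\in I_k.\label{pstar}
\end{align}
At its highest price, type $k$ sells only if all rivals are worse, which has probability $\Lambda_{k+1}^{n-1}$. Equation~\eqref{pistar} gives the most it can earn from that event without attracting type $k+1$. Equation~\eqref{pstar} makes it indifferent among its prices. The learning cost appears in neither.

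A function is called \emph{single-peaked} on an interval if it strictly increases up to its maximiser and strictly decreases afterwards. The maximiser may be an endpoint.

\begin{thm}
\label{thm:sym}
Let $R_k$ be single-peaked on $[c_k,c_K]$ for each $k<K$. Take any sequence of symmetric refined equilibria with $m\to0$. For every contested type $k$, the profit of $k$ converges to $\pi_k^*$, and for every $x\in I_k$,
\[
p_m(x)\to p^*(x)
\]
and the belief at $p_m(x)$ converges to $\delta_k$. In the Bertrand game, the same conclusions hold for all $K$ types.
\end{thm}

If type $2$ is contested, then only the best type remains. Its customers do not search on, so it does not compete with other firms of its own type. It raises its price until type $2$ is about to imitate it. Let $a:=\inf_{x\in I_2}p^*(x)\leq c_K$ be the lowest limit price of type $2$.

\begin{prop}
\label{prop:best}
In addition to the assumptions of Theorem~\ref{thm:sym}, let type $2$ be contested and let $R_1$ strictly increase on $[c_1,a+s/\lambda_1]$. Then in the search game, $p_m(x)\to p_1$ for every $x\in I_1$, where $p_1$ is the unique solution in $[c_2,a]$ of
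\begin{equation}
\label{best}
(p_1-c_2)\left[Q_1(p_1)+Q_1\!\left(p_1+\frac{s}{\lambda_1}\right)\sum_{t=1}^{n-1}\Lambda_2^t\right]=n\pi_2^*.
\end{equation}
In particular, $p_1=c_2$ if $K=2$, and $p_1>c_2$ if $K\geq3$.
\end{prop}

For example, take two firms and three equally likely types with costs $0$, $1$, $2$ and valuations $v+1$, $v+\frac12$, $v$. Let $v$ be uniform on $[0,10]$ and $s=0.1$. Types $2$ and $3$ are contested, and $\pi_2^*=17/60$. In the limit, type $3$ charges $2$, type $2$ mixes between about $1.47$ and $2$, and type $1$ charges about $1.36$. Their full-information monopoly prices are $6$, $5.75$ and $5.5$.

\section{Robustness}
\label{sec:rob}

With two types, the bound on the learning cost in Theorem~\ref{thm:all} cannot be relaxed for any number of firms.

\begin{prop}
\label{prop:sharp}
Let $K=2$ and let $R_1$ strictly increase on $[c_1,c_2]$. If type $2$ is not contested, then there is $\xi>0$, independent of $m$, such that for small $m$, in every refined equilibrium, type $2$ of every firm earns at least $\xi$ and uses only prices of at least $c_2+\xi$.
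\end{prop}

One might expect the mechanism to fail when there are many types, because adjacent qualities are then close. However, a type is compared with all better types, so only those near the top are uncontested. Also, with three or more types the number of firms affects the prices. The following bounds apply to the limits as $m\to0$.

\begin{cor}
\label{cor:many}
Under the assumptions of Theorem~\ref{thm:sym}:
\begin{enumerate}[(a)]
\item Any limit of the equilibrium price distributions differs from the Bertrand limit, in total variation, by at most the probability of the uncontested types. If $\lambda_k=1/K$ for all $k$ and $h_k-h_{k+1}\geq q/K$ for all $k<K$ and some $q>0$, then this probability is at most $1/K+\sqrt{2s/q}$, whatever $n$ is.
\item For $x\in I_k$, the mark-up satisfies $p^*(x)-c_k\leq(\Lambda_{k+1}/x)^{n-1}(c_K-c_k)$. Whenever Proposition~\ref{prop:best} applies, $p_1-c_2\leq n\Lambda_3^{n-1}(c_K-c_2)$.
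\end{enumerate}
\end{cor}

By part (b), the limit price of each contested type approaches that type's own cost as $n$ grows, with the learning cost held fixed.

Three questions are not settled here. Theorem~\ref{thm:sym} and Proposition~\ref{prop:best} do not cover asymmetric equilibria. When several types are uncontested, their prices lie below those of the contested types but are not determined. For $K\geq3$, being contested is shown only to be sufficient for Bertrand pricing, since price differences give consumers a further reason to search.

\section{Conclusion}

When better quality is cheaper to produce, a high price is bad news about the seller, and the search for quality also disciplines prices. If the worst quality is poor enough to be searched past, then on a fine grid no refined equilibrium has a price more than one unit above the worst type's cost. In symmetric refined equilibria with single-peaked monopoly profits, every type at or below the reservation quality prices, in the limit, exactly as it would if search were free. The learning cost can then affect only the prices of the best types, at which some consumers may be content to stop.

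\appendix
\section{Existence of a refined equilibrium}
\label{app:exist}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
Consumers are aggregated as in \cite{Sc73}. Let them visit firms in uniformly random order. A \emph{plan} says, after each sequence of at most $n$ prices, whether to continue (if a firm remains), leave or buy. Buying means buying at the lowest price seen, from the first firm that quoted it. In the Bertrand game, take only plans that visit all firms, at no cost. The set of plans is finite.

Let $\sigma$ be a common pricing strategy in which each type prices above its cost, and let $\mu$ be a common belief function. Let $B(v,\sigma,\mu)$ be the set of mixtures over plans that are optimal among all plans after every sequence. It is nonempty by backward induction, is convex, and has a closed graph. The integral over $v$ of a bounded correspondence with these properties is nonempty- and convex-valued and has a closed graph in the remaining arguments \citep{Au65}. So this is true of $\overline B(\sigma,\mu):=\int B(v,\sigma,\mu)\,dF(v)$.

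Given $\sigma$ and a distribution $\rho$ over plans, demand $D(P)$ and the profits $\pi_k:=\max_{P>c_k}(P-c_k)D(P)$ are continuous in $(\sigma,\rho)$. Define
\[
T(P):=\arg\min_{k:\,c_k<P}\frac{\pi_k}{P-c_k}\quad\text{for }P>c_1,\qquad T(P):=\{1\}\quad\text{for }P\leq c_1 .
\]
Each $T(P)$ has a closed graph in $(\sigma,\rho)$. If $P>c_k$ is optimal for type $k$, then $k\in T(P)$, because $\pi_k/(P-c_k)=D(P)\leq\pi_l/(P-c_l)$ whenever $c_l<P$.

For $\epsilon>0$ and an auxiliary belief function $\tau$, let $\mu^\epsilon(P)$ give type $k$ the probability
\[
\frac{\lambda_k\sigma_k(P)+\epsilon\tau_k(P)}{\sum_l\lambda_l\sigma_l(P)+\epsilon}.
\]
Kakutani's theorem gives $(\sigma,\rho,\tau)$ such that $\sigma$ is optimal given $D$, $\rho\in\overline B(\sigma,\mu^\epsilon)$, and each $\tau(P)$ is supported on $T(P)$. Then $\mu^\epsilon(P)$ is also supported on $T(P)$. Let $(\sigma,\rho,\mu)$ be a limit point of $(\sigma,\rho,\mu^\epsilon)$ as $\epsilon\to0$. At this limit $\sigma$ is optimal, $\rho\in\overline B(\sigma,\mu)$, Bayes' rule holds on path, and $\mu(P)$ is supported on $T(P)$.

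All profits are positive. Indeed, with probability $\lambda_K^{n-1}$ all rivals are of type $K$ and charge at least $c_K+m$. A firm charging $c_K+m$ then sells to its initial consumers with $h_K(v)>c_K+m$.

Next, if $P<P'$, $k\in T(P)$ and $l\in T(P')$, then $k\leq l$. Otherwise $c_l<c_k<P$ and
\[
\frac{P'-c_k}{P'-c_l}\leq\frac{\pi_k}{\pi_l}\leq\frac{P-c_k}{P-c_l},
\]
although the last ratio strictly increases in $P$. Thus a lower price is always a strictly better offer, and equal prices are equal offers. Since unvisited firms are identical, consumers lose nothing from the restriction to plans, and they obey the tie-breaking rule. This gives a symmetric equilibrium.

To check D1, let $l\in T(P)$ and suppose that some type $k$ strictly gains at $P$ with demand $z\leq1$. Then $z_l:=\pi_l/(P-c_l)\leq\pi_k/(P-c_k)<z$. At demand $z_l$, type $l$ weakly gains and type $k$ does not strictly gain. So D1 does not exclude $l$.

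Finally, let $K=2$ and suppose that $P$ violates the Intuitive Criterion. At a demand in $\DD(P,\delta_1)$, type $1$ strictly gains and type $2$ strictly loses, so $T(P)=\{1\}$. Then $\mu(P)=\delta_1$ and type $1$ has a profitable deviation, a contradiction.
\end{proof}

\section{Proofs of the remaining results}
\label{app:proofs}

Let $W_j(v)$ be the random equilibrium offer of firm $j$. Its reservation value $r_j(v)$ solves $\E(W_j(v)-r_j(v))^+=s$. Thus $r_j(v)>y$ iff $\E(W_j(v)-y)^+>s$. At any point of a consumer's search, give each option an \emph{index}: $0$ for leaving, the offer for a visited firm, and $\min\{W_j,r_j\}$ for an unvisited firm $j$. The following hold under every optimal continuation \citep{W79,KWW16,A17,CDK18}.\footnote{They hold however ties are broken. Let $\chi_j$ indicate buying from an unvisited firm $j$ and $\nu_j\geq\chi_j$ indicate visiting it. That firm contributes $\E[\chi_jW_j-\nu_j(W_j-r_j)^+]\leq\E[\chi_j\min\{W_j,r_j\}]$ to the payoff. So no strategy yields more than the expected highest index, and Weitzman's rule attains this bound. Equality requires (W2). It also requires buying from $j$ whenever $j$ is visited and $W_j>r_j$, which gives the second half of (W1). The first half holds because one more search beats stopping.}
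\begin{itemize}
\item[(W1)] The consumer searches on if his best option in hand, leaving included, is worth less than $r_j$ for some unvisited $j$. He visits $j$ only if that option is worth at most $r_j$.
\item[(W2)] With probability one, he ends up with an option of the highest index.
\end{itemize}
In the Bertrand game, set $r_j=\infty$. Lemmas~\ref{lem:mono}--\ref{lem:pos} then hold for it with the same proofs. The firm subscript is omitted where only one firm is discussed.

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
(a) Behaviour before a consumer sees the price of $i$ does not depend on that price. Afterwards, any continuation yields $qw$ plus a term independent of $w$, where $w$ is the offer of $i$ and $q$ is the probability of buying from $i$. Adding the optimality conditions at offers $w'>w$ gives $(q'-q)(w'-w)\geq0$, so $q'\geq q$. Integrate over consumers and histories.

(b) Adding the two incentive constraints gives $(c_l-c_k)[D(P)-D(P')]\geq0$. Since $\pi_l\geq\pi_K>0$, we have $D(P)\geq D(P')>0$. If $P>P'$, then type $l$ strictly prefers $P$, a contradiction.
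\end{proof}

By part (a), $\uD_i^k$ is nonincreasing, and $D_i(P)\geq\uD_i^k(P)$ whenever $\mu_i(P)$ is supported on $\{1,\dots,k\}$.

\begin{proof}[Proof of Lemma~\ref{lem:signal}]
Suppose that both terms in~\eqref{signal} exceed $\pi_k$. Then $d>0$.

Let $K\geq3$. Take the lowest grid price $P'$ with $(P'-c_k)d>\pi_k$. Then $c_k<P'\leq P$ and $(P'-c_k)d\leq\pi_k+md$, so
\[
(P'-c_{k+1})d\leq\pi_k-(\Delta_k-m)d<\pi_{k+1}.
\]
Maximal profit is convex in cost, being a maximum of affine functions. Also $(\pi_k-\pi_{k+1})/\Delta_k<d$. Hence for all $l>k$,
\[
\pi_l\geq\pi_{k+1}-(c_l-c_{k+1})d>(P'-c_l)d .
\]
Because $\pi_l>0$, any demand at which a type $l>k$ weakly gains from $P'$ exceeds $d$, and so makes type $k$ strictly gain. Therefore no type $l>k$ uses $P'$, and D1 excludes all such types if $P'$ is off path. In both cases $D(P')\geq\uD^k(P')\geq d$, so $P'$ is a profitable deviation for $k$.

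Let $K=2$. Write $\overline D(\cdot):=\sup\bigcup_\mu\DD(\cdot,\mu)$. Take the highest grid price $P'\leq P$ with $(P'-c_2)\overline D(P')<\pi_2$. It exists because price $0$ qualifies. Since $\pi_2>0$, type $2$ strictly loses at $P'$ under every response. If $P'=P$, then $(P'-c_1)\uD^1(P')>\pi_1$ by supposition. Otherwise put $z:=\overline D(P'+m)$. Then $(P'+m-c_2)z\geq\pi_2>0$, so $P'>c_1$, and Lemma~\ref{lem:mono}(a) gives $d\leq z\leq\uD^1(P')$. Thus
\[
(P'-c_1)\uD^1(P')\geq(P'-c_1)z\geq\pi_2+(\Delta_1-m)z>\pi_1 .
\]
In both cases $P'$ violates the Intuitive Criterion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
First choose constants that do not depend on $m$. Take $v_0>0$ with $(1-\beta)h_1(2v_0)+\beta h_2(2v_0)<c_2$, and let
\[
\eta:=\beta\min_{k<K}\ \min_{v\geq v_0}\,[h_k(v)-h_{k+1}(v)]>0 .
\]
Take $\epsilon\in(0,v_0)$ such that every $h_k$ varies by less than $\eta/2$ on intervals of length $\epsilon$. Let $\psi>0$ be the least $F$-mass of such an interval in $[0,\ov]$.

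Suppose that $k$ is the best user of $P$ and that $\mu=\mu_i(P)$ puts at least $\beta$ on worse types. Then $P>c_2$. The offer $w(v):=h_\mu(v)-P$ is therefore negative for $v\leq2v_0$. Also $h_k(v)-h_\mu(v)\geq\eta$ for $v\geq v_0$.

For each realisation of the rivals' prices, define
\[
g(v):=w(v)-\max\Big\{0,\ \max_{j\neq i}\min\{W_j(v),r_j(v)\}\Big\}.
\]
When $v$ changes, $r_j(v)$ moves by no more than the largest change in an offer of $j$. So $g$ is continuous and varies by less than $\eta$ on intervals of length $\epsilon$. By (W2), consumer $v$ buys from $i$ only if $g(v)\geq0$, wherever he starts. Hence $D(P)\leq\Pr(\mathcal E)$, where $\mathcal E$ is the event that $g(v)\geq0$ for some $v$.

On $\mathcal E$, let $v^*>2v_0$ be the smallest zero of $g$. Then $-\eta<g<0$ on $[v^*-\epsilon,v^*)$. Change the belief at $P$ to $\delta_k$. By (W2), the initial consumers of $i$ now buy from $i$ if $g(v)\geq0$, and also if $v$ is in this interval. Purchases by other consumers do not fall in expectation, by Lemma~\ref{lem:mono}(a). Therefore
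\[
\uD^k(P)\geq D(P)+\frac{\psi}{n}\Pr(\mathcal E)\geq\Big(1+\frac\psi n\Big)D(P)=:d .
\]
Since $(P-c_k)d>\pi_k$, Lemma~\ref{lem:signal} gives $\pi_k-\pi_{k+1}\geq(\Delta_k-m)d$. On the other hand, type $k+1$ can imitate $k$, so
\begin{equation}
\label{imitate}
\pi_k-\pi_{k+1}\leq\Delta_kD(P)\qquad\text{at every price $P$ used by $k$.}
\end{equation}
As $D(P)>0$, it follows that $(\Delta_k-m)(1+\psi/n)\leq\Delta_k$, which fails for small $m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pos}]
Let $Z:=\{j:\pi_{jK}=0\}$. For $j\notin Z$, let $P_j$ be the highest on-path price. By Lemma~\ref{lem:mono}(b), type $K$ uses it. If a better type also used it, then type $K$ would use no other price, and the belief at $P_j$ would put at least $\lambda_K$ on $K$. Lemma~\ref{lem:sep} with $\beta=\lambda_K$ rules this out. It remains to show that $Z$ is empty.

For $j\in Z$, let $P_j$ be any price used by type $K$. Since $P_j>c_K$, we have $D_j(P_j)=0$. The profile $(P_1,\dots,P_n)$ has positive probability. At this profile, the firms outside $Z$ offer at most $y(v):=\max\{0,h_K(v)-c_K-m\}$. So do the firms in $Z$, for almost every $v$, because a consumer whose initial offer exceeds $y(v)$ would end up buying from a firm in $Z$.

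Let $i\in Z$ charge $c_K+m$. Whatever the belief, it offers at least $y(v)>0$ to its initial consumers with $h_K(v)>c_K+m$. When each rival $j$ charges $P_j$, almost all of these consumers buy from $i$, by the tie-breaking rule. This contradicts $\pi_{iK}=0$.
\end{proof}

The next lemma is the argument of \cite{D71}, applied to the lowest price in the market.

\begin{lemma}
\label{lem:low}
For small $m$, take a refined equilibrium. Let $\uP$ be the lowest on-path price of any firm, and let $i$ charge it. Let $A$ be the expected mass of consumers who reach $i$ by searching, and $d:=Q_1(\uP+m)/n+A$. Then:
\begin{enumerate}[(a)]
\item $r_j(v)\leq h_1(v)-\uP-s$ for all $j$ and $v$, $\ D_i(\uP)\leq Q_1(\uP)/n+A$, and $\uD_i^1(\uP+m)\geq d$.
\item If $R_1(\uP+m)>R_1(\uP)$, then $(\uP+m-c_1)d>\pi_{i1}$.
\item If $K=2$ and $R_1$ strictly increases on $[c_1,c_2]$, then $\uP\geq c_2$.
\end{enumerate}
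\end{lemma}
\begin{proof}
(a) The bound on $r_j$ follows from $W_j(v)\leq h_1(v)-\uP$. The bound on $D_i(\uP)$ is immediate. Let $i$ charge $\uP+m$ at belief $\delta_1$, which does not affect $A$. As $m<s$, its offer exceeds every $r_j(v)$. By (W1), a consumer who arrives by searching holds no option worth more than $r_i(v)$, so he buys from $i$. So does each initial consumer with $h_1(v)>\uP+m$.

(b) Type $1$ uses $\uP$ by Lemma~\ref{lem:mono}(b). Thus $\pi_{i1}\leq R_1(\uP)/n+(\uP-c_1)A<(\uP+m-c_1)d$.

(c) If $\uP<c_2$, then $\uP+m\leq c_2$, where type $2$ earns at most $0<\pi_{i2}$. By (a) and (b), the price $\uP+m$ violates the Intuitive Criterion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $\oP>c_K$ be the highest on-path price of any firm, and let $i$ charge it. By Lemma~\ref{lem:pos}, every firm that charges $\oP$ on path offers $w(v):=h_K(v)-\oP$ there, and every firm's expected price $\E P_j$ is below $\oP$. Any lower price is a strictly better offer. If $w(v)\geq0$, then Bayes' rule and the assumption that $K$ is contested give, for every $j$,
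\[
\E(W_j(v)-w(v))^+\geq\E W_j(v)-w(v)=G_K(v)+\oP-\E P_j>s .
\]
So $r_j(v)>w(v)$. By (W2), firm $i$ sells at $\oP$ only if all rivals charge $\oP$. Let $\alpha$ be the probability of that event. By the tie-breaking rule, $i$ then sells only to its initial consumers, so
\[
0<\pi_{iK}\leq(\oP-c_K)\,\alpha\,Q_K(\oP)/n .
\]

Suppose $\oP\geq c_K+2m$, and let $i$ charge $\oP-m$. When all rivals charge $\oP$, (W1) implies that every consumer with $w(v)\geq0$ searches until he reaches $i$. He ends up buying there, whatever the belief. So do the initial consumers of $i$ with $\oP-m<h_K(v)<\oP$, who have positive mass. The profit of type $K$ thus strictly exceeds
\[
(\oP-m-c_K)\,\alpha\,Q_K(\oP)\geq\tfrac12(\oP-c_K)\,\alpha\,Q_K(\oP)\geq\pi_{iK},
\]
a contradiction. Hence $\oP=c_K+m$. Every type $K$ charges this price, and by Lemma~\ref{lem:pos} no other type does. This proves (a). Part (b) follows from (a) and Lemma~\ref{lem:low}(c).
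\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:demand}]
Let $\theta$ and $\tilde P$ be a firm's random type and price. By Lemma~\ref{lem:mono}(b), $\theta<k$ implies $\tilde P<P$, and $\tilde P<P$ implies $\theta\leq k$. By Bayes' rule,
\begin{align*}
\E\big(W(v)-h_k(v)+P\big)^+&\geq\E\big[(h_\theta(v)-h_k(v)+P-\tilde P)\mathbf 1\{\tilde P<P\}\big]\\
&\geq G_k(v)+m(1-\Lambda_k).
\end{align*}
Since $k$ is contested, $k\geq2$ and
\begin{equation}
\label{reserve}
r(v)>h_k(v)-P\qquad\text{whenever }h_k(v)\geq c_k .
\end{equation}

(a) With probability $H(P')^{n-1}$, all rivals charge at least $P'$. No type better than $k$ uses such prices, so their offers are at most $h_k(v)-P'$. By~\eqref{reserve} and (W1), each consumer with $h_k(v)\geq P'$ searches until he reaches the firm charging $P'-m$. At belief $\delta_k$, its offer is positive and strictly the best, so he buys there.

(b) Write $H:=H(P)$ and $d:=H^{n-1}Q_k(P)$, and let $\alpha$ be the probability of price $P$. A buyer at $P$ has $h_k(v)\geq P$ and gets at most $h_k(v)-P$. Any lower on-path price offers more than $h_k(v)-P$. By~\eqref{reserve} and (W2), sales at $P$ therefore occur only when $P$ is the lowest price in the market. Summing expected sales over firms gives $n\alpha D(P)\leq[H^n-(H-\alpha)^n]Q_k(P)$. Thus
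\begin{equation}
\label{upper}
D(P)\leq\frac d\alpha\int_{H-\alpha}^H\Big(\frac tH\Big)^{n-1}\mathrm{d}t\leq\frac d\alpha\int_{H-\alpha}^H\frac tH\,\mathrm{d}t\leq\Big(1-\frac\alpha2\Big)d .
\end{equation}

By charging $c_K$, a firm sells to its initial consumers with $h_K(v)>c_K$ whenever all rivals are of type $K$, by Theorem~\ref{thm:all}(a). So
\begin{equation}
\label{gamma}
\pi_l\geq\gamma:=\Delta_{K-1}\lambda_K^{n-1}Q_K(c_K)/n>0\qquad\text{for all }l<K .
\end{equation}
In particular, $P-c_k\geq\gamma$. By (a), Lemma~\ref{lem:signal} applies to price $P-m$ and demand $d$. Together with~\eqref{imitate}, it shows that
\[
(P-c_k)D(P)\geq(P-m-c_k)d\qquad\text{or}\qquad\Delta_kD(P)\geq(\Delta_k-m)d .
\]
Either way, $D(P)\geq(1-Cm)d$ with $C:=\max\{1/\gamma,\ \max_l1/\Delta_l\}$. Since $d\geq D(P)>0$, comparison with~\eqref{upper} gives $\alpha\leq2Cm$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
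For any type $k$ and $x\in I_k$, the best user of $p_m(x)$ is $k$ for small $m$. Otherwise all ranks in $[x,\Lambda_k)$ would share this price with a better type. The belief would then put at least $\Lambda_k-x$ on type $k$, contrary to Lemma~\ref{lem:sep}. The same lemma now shows that the belief at $p_m(x)$ converges to $\delta_k$.

By Helly's selection theorem, every subsequence has a further subsequence along which $p_m$ converges pointwise to a nonincreasing function $p$, and the profits converge to some $\hat\pi_1,\dots,\hat\pi_K$. It suffices to show that $\hat\pi_k=\pi_k^*$ and $p=p^*$ on $I_k$ for each contested $k$. Put $a_k:=\inf_{I_k}p$. These claims are proved by downward induction on $k$, together with
\begin{equation}
\label{bottom}
\Lambda_k^{n-1}R_k(a_k)=\hat\pi_k .
\end{equation}
For $k=K$ they follow from Theorem~\ref{thm:all}(a). Let $k<K$ be contested and assume them for $k+1$.

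\emph{Step 1: prices given the profit.} For $x\in I_k$, Lemma~\ref{lem:demand}(b) gives $H(p_m(x))\to x$ and $D(p_m(x))\to x^{n-1}Q_k(p(x))$. With~\eqref{gamma} and~\eqref{imitate}, this yields
\begin{equation}
\label{limit}
x^{n-1}R_k(p(x))=\hat\pi_k>0,\qquad\hat\pi_k\leq\pi_{k+1}^*+\Delta_kx^{n-1}Q_k(p(x)).
\end{equation}
Letting $x\uparrow\Lambda_k$ proves~\eqref{bottom}. By~\eqref{limit}, $R_k(p(x))$ strictly decreases in $x$ on $I_k$. So $p$ strictly decreases there, and $a_k<a_{k+1}$. Each $p(x)$ thus lies below another price in $[c_k,c_K]$ at which $R_k$ is greater. By single-peakedness, $R_k$ strictly increases on $[c_k,p(x)]$. Hence $p(x)$ is the smallest $P\geq c_k$ with $x^{n-1}R_k(P)=\hat\pi_k$. It remains to show $\hat\pi_k=\pi_k^*$.

\emph{Step 2: $\hat\pi_k\leq\pi_k^*$.} Letting $x\downarrow\Lambda_{k+1}$ in~\eqref{limit} gives $\hat\pi_k=\phi_k(\sup_{I_k}p)\leq\pi_k^*$.

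\emph{Step 3: $\phi_k(P)\leq\hat\pi_k$ for all $P\in[c_k,c_K]$.} If $P\leq a_k$, then $\phi_k(P)\leq\Lambda_{k+1}^{n-1}R_k(a_k)\leq\hat\pi_k$ by Step~1.

If $a_k<P<a_{k+1}$, choose $x\in I_k$ with $p(x)<P$, and grid prices $P_m\to P$. For small $m$, $P_m\geq p_m(x)$, so Lemma~\ref{lem:demand}(a) gives $\uD^k(P_m-m)\geq H(P_m)^{n-1}Q_k(P_m)$. Every rank below $\Lambda_{k+1}$ has a limit price above $P$, so $\liminf H(P_m)\geq\Lambda_{k+1}$. Taking limits in Lemma~\ref{lem:signal} gives $\phi_k(P)\leq\hat\pi_k$. By continuity, this extends to $P=a_{k+1}$.

Finally, $Q_k\geq Q_{k+1}$ and~\eqref{bottom} for $k+1$ imply
\[
\Lambda_{k+1}^{n-1}R_k(a_{k+1})\geq\pi_{k+1}^*+\Delta_k\Lambda_{k+1}^{n-1}Q_k(a_{k+1}).
\]
So at $a_{k+1}$, the minimum defining $\phi_k$ equals its second term. That term is nonincreasing in $P$. Thus $\phi_k(P)\leq\phi_k(a_{k+1})\leq\hat\pi_k$ for $P\geq a_{k+1}$, which completes the induction.

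\emph{The Bertrand game.} Being contested was used only to obtain $r_j(v)>w(v)$ in the proof of Theorem~\ref{thm:all}(a), and to obtain~\eqref{reserve}. With $r_j=\infty$, both inequalities hold for every type. The argument therefore applies to all $k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:best}]
Let $\uP_m$, $A_m$ and $d_m$ be as in Lemma~\ref{lem:low}. Pass to a subsequence along which $\uP_m\to\hat p$ and $d_m\to d$. By Theorem~\ref{thm:sym}, $\hat p\leq a$ and $\pi_2\to\pi_2^*$. So Lemma~\ref{lem:low}(b) applies for small $m$, and Lemma~\ref{lem:signal} gives $\pi_1-\pi_2\geq(\Delta_1-m)d_m$. For any price $P$ used by type $1$, indifference gives $D(P)\leq D(\uP_m)$. By~\eqref{imitate} and Lemma~\ref{lem:low}(a),
\[
(\Delta_1-m)d_m\leq\pi_1-\pi_2\leq\Delta_1D(P)\leq\Delta_1D(\uP_m)\leq\Delta_1d_m+o(1).
\]
Hence $D(P)\to d$ uniformly over these prices, and $\pi_1\to\pi_2^*+\Delta_1d$. By~\eqref{gamma}, $d>0$. Since $P=c_1+\pi_1/D(P)$, all prices of type $1$ converge to $\hat p$, and
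\begin{equation}
\label{bind}
(\hat p-c_2)d=\pi_2^* .
\end{equation}
In particular, $\hat p\geq c_2$.

It remains to compute $d$. By the first paragraph of the proof of Theorem~\ref{thm:sym}, the offer at a rank $x\in I_1$ converges to $h_1(v)-\hat p$. At $x\in I_k$ with $k\geq2$, it converges to $h_k(v)-p^*(x)\leq h_2(v)-\hat p$.

Suppose $\lambda_1(h_1(v)-\hat p)<s$. Then $h_2(v)\leq\hat p$, because otherwise $h_2(v)>c_2$ and $\lambda_1(h_1(v)-\hat p)>G_2(v)\geq s$. So $\E W(v)^+\to\lambda_1(h_1(v)-\hat p)^+<s$. For small $m$, $r(v)<0$ and this consumer never searches.

Suppose instead $\lambda_1(h_1(v)-\hat p)>s$. Then $r(v)>0$ for small $m$. Fix the ranks of the firms. For small $m$, each offer of a type $k\geq2$ is negative or, by~\eqref{reserve}, below $r(v)$. Each offer of type $1$ exceeds $r(v)$, by Lemma~\ref{lem:low}(a). So this consumer searches until he meets type $1$ or runs out of firms. By bounded convergence, his expected number of searches tends to $\sum_{t=1}^{n-1}\Lambda_2^t$.

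The firms share these visits equally, so $nA_m\to Q_1(\hat p+s/\lambda_1)\sum_{t=1}^{n-1}\Lambda_2^t$. With~\eqref{bind}, this shows that $\hat p$ solves~\eqref{best}. For $u\in\{0,s/\lambda_1\}$, the function
\[
(P-c_2)Q_1(P+u)=R_1(P+u)\,\frac{P-c_2}{P+u-c_1}
\]
strictly increases on $[c_2,a]$. The solution is therefore unique, and the whole sequence converges. The last claim holds because $\pi_2^*=0$ if $K=2$ and $\pi_2^*>0$ if $K\geq3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
By continuity and $h_2(\ov)>c_2$, there are $\epsilon>0$ and an interval $V$ of positive mass on which $y(v):=h_2(v)-c_2-2\epsilon>0$ and $G_2(v)+2\epsilon<s$. By Lemma~\ref{lem:low}(c), all on-path prices are at least $c_2$. So for $v\in V$ and each firm $j$ with random price $P_j$,
\[
\E(W_j(v)-y(v))^+\leq\E\big[h_{\mu_j(P_j)}(v)-h_2(v)+2\epsilon\big]=G_2(v)+2\epsilon<s ,
\]
which means $r_j(v)<y(v)$. For $m<\epsilon$, there is a grid price in $[c_2+\epsilon,c_2+2\epsilon]$. A firm charging it offers at least $y(v)$ at any belief. By (W1), its initial consumers in $V$ buy at once. Type $2$ thus earns at least $\xi:=\epsilon\Pr(v\in V)/n$. Demand is at most $1$, so its prices are at least $c_2+\xi$.
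\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:many}]
(a) A limit distribution is the law of $p(x)$ for uniform $x$, where $p$ is a pointwise limit of $p_m$ along a subsequence. The Bertrand limit is the law of $p^*(x)$. The two functions agree on $I_k$ for every contested $k$, which gives the first claim. Under the further assumptions, $G_k\geq qk(k-1)/(2K^2)$. An uncontested type $k$ therefore has $k<1+K\sqrt{2s/q}$.

(b) The first bound is trivial for $k=K$. For $k<K$, let $b_k$ maximise $R_k$ on $[c_k,c_K]$. Then $\pi_k^*\leq\Lambda_{k+1}^{n-1}R_k(b_k)$, so $p^*(x)\leq b_k$ and
\[
x^{n-1}(p^*(x)-c_k)Q_k(b_k)\leq\pi_k^*\leq\Lambda_{k+1}^{n-1}(c_K-c_k)Q_k(b_k).
\]
The second bound is trivial for $K=2$. For $K\geq3$, we have $p_1\leq a\leq b_2$, so $Q_1(p_1)\geq Q_2(b_2)$. Then~\eqref{best} gives $(p_1-c_2)Q_2(b_2)\leq n\pi_2^*\leq n\Lambda_3^{n-1}(c_K-c_2)Q_2(b_2)$.
\end{proof}

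\end{document}
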